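\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bx}{\mathbf{x}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\LARGE \bf Observability of Wheel Geometry under Unknown Rate-Independent Tire Laws for 4WIS4WID Mobile Robots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we prove that a four-wheel independently steered and driven (4WIS4WID) robot can be calibrated without the no-slip assumption and without a parametric tire model. The robot moves in a plane on four point contacts, no three collinear, and each tire force is an unknown continuous, rate-independent function of slip that vanishes only at rolling. The steady body twist is measured on an arbitrarily small open set of commands around a regular (continuously differentiable, unsaturated and nondegenerate) operating point. These data determine all wheel positions, the four tire laws near that point up to one common factor, and the radius and steering offset of each wheel that rolls there. Uniqueness is global in the parameters. If all wheels roll at the operating point and fixed a priori bounds hold, the error in all sixteen kinematic parameters is at most linear in the measurement error and the spacing of the commands. Uniqueness extends to load and speed dependent tires that are analytic in speed and have an unsaturated low-speed limit. In contrast, quasi-static driving through the inverse kinematics does not suffice: an open set of wrong geometries, fitted with smooth dissipative tires, reproduces ideal rolling exactly.
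\end{abstract}

\section{INTRODUCTION}

A 4WIS4WID robot uses eight actuators to produce a planar twist with three components. Its wheels can all roll only if the commands satisfy five compatibility conditions, and these conditions involve the wheel radii, positions and steering offsets. A robot whose servos track commands computed from wrong parameters therefore slips in general, however slowly it drives. Its motion is then decided by the tire forces, which are usually less well known than the geometry. Calibration of this platform thus depends on whether an error in the geometry can be told apart from a property of the tires.

Observability results for wheel odometry mostly assume rolling. Censi et al.~\cite{Censi} and Lee et al.~\cite{Lee} treat differential drive, and Mishra~\cite{Mishra} treats a bicycle model with a steering bias. \'Caran et al.~\cite{Caran26}, whose work is our starting point, calibrate a 4WIS4WID robot inside a visual-inertial-wheel odometry filter. They analyze the linearized system at a slip-free state, find an $SE(2)$ gauge freedom and several degenerate motions, and leave slip and vertical surfaces to future work. Slip on a wall was observed in~\cite{Caran25}.

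Where slip is modeled, its form is usually prescribed. Zuo et al.~\cite{Zuo} analyze a finite set of effective parameters for skid-steering, and Seegmiller et al.~\cite{Seegmiller} fit parametric slip models. For road vehicles, Carlson and Gerdes~\cite{Carlson} estimate the effective radius together with the longitudinal stiffness, Best~\cite{Best} fits tire models to vehicle tests, and Albinsson~\cite{Albinsson} excites the tire forces actively for this purpose. Nutalapati et al.~\cite{Nutalapati} learn the map from encoders to motion nonparametrically, which does not recover the geometry behind it. We know of no result that separates the wheel geometry from tire laws of unknown form.

In this work, we prove such a result for planar robots with four point contacts, no three collinear. The redundant actuators can load the wheels against each other without changing the motion, so the robot acts as a balance that compares its own tires. Our contributions are the following:

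\begin{itemize}
\item For rate-independent tires, we prove that the steady twists near one regular command determine the wheel positions, the local tire laws up to a common factor, and the radius and offset of each wheel that rolls at that command (Theorem~\ref{thm:unique}). No force, torque or mass has to be known.

\item We prove a Lipschitz stability estimate that uses no derivatives of the data (Theorem~\ref{thm:stable}). Around a rolling motion, and under a priori bounds, it gives a linear error bound for finitely many noisy measurements (Corollary~\ref{cor:noise}).

\item We extend uniqueness to load and speed dependent tires that are analytic in speed and have an unsaturated low-speed limit (Theorem~\ref{thm:speed}). It can fail for viscous tires.

\item We show that, with unknown tires, all quasi-static inverse-kinematics motions together can leave every one of the sixteen parameters undetermined (Theorem~\ref{thm:coord}).
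\end{itemize}

The proofs use three classical ideas: interaction forces along the lines between contacts~\cite{Kumar}, the projective invariance of statics (see~\cite{Izmestiev}), and the stability of additive functions~\cite{Hyers}. We prove the forms that we need.

\section{4WIS4WID MODEL WITH UNKNOWN TIRES}

We assume that the metric twist of the chassis is measured, for instance by stereo visual-inertial odometry, and we express everything in the planar frame of that measurement. This fixes the gauge of~\cite{Caran26}. Our sixteen parameters correspond to its thirteen intrinsics and three planar extrinsics.

\subsection{Kinematic Model}

We identify the plane with $\CC$. Complex numbers also act as real $2\times2$ matrices, and $\partial_z$ denotes a real Jacobian. Under the twist $\xi=(\nu,\omega)\in\CC\times\R=\R^3$, the chassis point at the wheel position $p_j$ has velocity
\begin{equation}
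u_j=M_j\xi=\nu+i\omega p_j,\qquad j=1,\dots,4 .
\end{equation}
The kernel of $M_j$ is spanned by $k_j=(-ip_j,1)$. A force $f$ at $p_j$ gives the wrench $M_j^\top f=(f,\im(\bar p_jf))$. For $\omega\ne0$, the instantaneous center of rotation (ICR) is $c=i\nu/\omega$, and $u_j=i\omega(p_j-c)$. A \emph{layout} is a vector $\bp=(p_1,\dots,p_4)$ with no three points collinear.

The drive rate $\omega_{d_j}>0$ and steering encoder angle $\delta_{m_j}$ form the \emph{command} $z_j$. The radius $r_j$ and steering offset $\delta_{o_j}$ form the parameter $h_j$:
\begin{equation}
z_j=\omega_{d_j}e^{i\delta_{m_j}},\qquad h_j=r_je^{-i\delta_{o_j}} .
\end{equation}
Put $\sigma_j=u_j/z_j$. Wheel $j$ \emph{rolls} when $\sigma_j=h_j$. In general, the real and imaginary parts of $\sigma_j/h_j-1$ are, up to sign, the longitudinal and lateral slips of tire mechanics~\cite{Pacejka}.

\subsection{Tire Laws}

A \emph{tire law} is any continuous map $\varphi_j:\CC\to\CC$ whose only zero is $h_j$. The ground force on wheel $j$ is $f_j(z_j,u_j)$, where
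\begin{equation}
f_j(z,u)=\frac{z}{|z|}\,\varphi_j\!\left(\frac uz\right).
\label{eq:tire}
\end{equation}
This form is equivalent to the symmetry
\begin{equation}
f_j(az,au)=\frac{a}{|a|}\,f_j(z,u),\qquad a\in\CC\setminus\{0\}.
\label{eq:sym}
\end{equation}
For $|a|=1$ it says that the force turns with the wheel. For $a>0$ it says that the force is rate-independent. At a fixed load, the linear, brush and Magic Formula models~\cite{Pacejka} have this form near rolling. The four laws may differ, and they need not be isotropic or monotone.

\subsection{Steady Motions}

A \emph{robot} $\mathcal R$ consists of a layout, four tire laws and a polynomial map $N:\R^3\to\R^3$ of degree at most two. Here $N(\xi)$ is the wrench needed to sustain the twist $\xi$, and $\|N\|$ is the norm of its coefficients. A pair $(\bz,\xi)$ is a \emph{steady motion} if
\begin{equation}
E(\bz,\xi):=\sum_{j=1}^4M_j^\top f_j(z_j,M_j\xi)-N(\xi)=0 .
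\label{eq:balance}
\end{equation}
On a level floor, $N$ contains the centripetal terms of an unknown mass distribution and any linear drag. The case $N=0$ is the quasi-static balance, which was used for incompatible wheels in~\cite{Alexander}. Quasi-static motion on a wall, at a given heading, corresponds to a constant $N$.

A steady motion $(\bz^0,\xi^0)$ is \emph{regular} if
\begin{enumerate}
\item each $u_j^0\neq0$, and $\varphi_j$ is $C^1$ near $\sigma_j^0$;
\item each $\partial_zf_j(z_j^0,u_j^0)$ is invertible (no tire is saturated);
\item $\partial_\xi E(\bz^0,\xi^0)$ is invertible.
\end{enumerate}
The nearby steady motions then form the graph of a $C^1$ map $\xi=F(\bz)$, the \emph{response}. The ranges of any two $M_j^\top$ span $\R^3$, so $F$ is a submersion.

\begin{remark}
Suppose that the laws are $C^1$ and that each stiffness matrix $-D\varphi_j(h_j)$ has a positive definite symmetric part. At rolling, $\partial_uf_j$ is a positive multiple of a rotated copy of $D\varphi_j(h_j)$, and $\partial_zf_j=-(\partial_uf_j)h_j$. For $N=0$, every rolling motion with all $u_j\ne0$ is therefore regular. This includes straight driving.
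\end{remark}

\section{OBSERVABILITY ANALYSIS}

We compare the true robot $\mathcal R$ with a candidate $\mathcal R'$. Primes always refer to the candidate. Its tire laws are only continuous, and its parameters need not be close to the true ones.

\begin{theorem}[Uniqueness]
\label{thm:unique}
Let $(\bz^0,\xi^0)$ be a regular steady motion of $\mathcal R$. Let $\mathcal R'$ be any robot with $E'(\bz,F(\bz))=0$ for all $\bz$ near $\bz^0$. Then $\bp'=\bp$, and there is a real $\lambda\ne0$ such that $N'=\lambda N$ and
\[
\varphi_j'=\lambda\varphi_j\quad\text{near }\sigma_j^0,\qquad j=1,\dots,4 .
\]
In particular, $h_j'=h_j$ for each wheel of $\mathcal R$ that rolls at $\bz^0$.
\end{theorem}

The factor $\lambda$ is the unit of force, which motion alone cannot reveal. If $N$ is known and nonzero, as for a known weight on a wall, then $\lambda=1$. The wheels need not roll simultaneously, because the theorem can be applied at a different command for each of them.

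We deduce Theorem~\ref{thm:unique} from a quantitative statement.

\begin{theorem}[Stability]
\label{thm:stable}
Let $(\bz^0,\xi^0)$ be a regular steady motion of $\mathcal R$, and let $U$ be a compact neighborhood of $\bz^0$ on which $F$ is defined. Let $\mathcal P$ be a compact set of layouts containing $\bp$, with $M_j'\xi^0\ne0$ for all $j$ and all $\bp'\in\mathcal P$. There are a constant $C$ and a neighborhood $V$ of $(\bz^0,\xi^0)$ with the following property. For every robot $\mathcal R'$ with $\bp'\in\mathcal P$ there is a real $\lambda$ such that
\begin{multline}
|\lambda|\,|\bp'-\bp|+\|N'-\lambda N\|\\
+\max_j\sup_V\big|f_j'(z_j,u_j')-\lambda f_j(z_j,u_j)\big|\le C\eta,
\label{eq:stable}
\end{multline}
where $\eta=\max_{\bz\in U}|E'(\bz,F(\bz))|$.
\end{theorem}

The condition on $\mathcal P$ says that no candidate wheel lies at the ICR. It always holds for straight driving.

Sections~\ref{sec:compare}--\ref{sec:laws} work under the hypotheses of Theorem~\ref{thm:stable}. All neighborhoods, and all constants in $O(\cdot)$, depend only on $\mathcal R$, $(\bz^0,\xi^0)$, $U$ and $\mathcal P$. We call such objects \emph{fixed}, and we shrink neighborhoods finitely many times without renaming them. In particular, $|u_j|$ and $|u_j'|$ stay between fixed positive constants.

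\subsection{Comparison of Tires through Internal Forces}
\label{sec:compare}

A vector $\bx\in\CC^4$ is an \emph{internal force} if $\sum_jM_j^\top x_j=0$.

\begin{lemma}
\label{lem:proj}
For each $\bp'\in\mathcal P$ there are real matrices $A$ of size $3\times3$ and $A_j$ of size $2\times2$ with $AM_j^\top=M_j'^\top A_j$. They equal $I+O(|\bp'-\bp|)$ and have uniformly bounded inverses. If real $2\times2$ matrices $B_j$ satisfy
\[
\textstyle\sum_jM_j'^\top B_jx_j=O(\eta)|\bx|
\]
for all internal forces $\bx$, then $B_j=\lambda A_j+O(\eta)$ for one real $\lambda$.
\end{lemma}

\begin{proof}
Any three of the $k_j$ are independent. Up to scale they satisfy one relation $\sum_j\alpha_jk_j=0$, where $\alpha_j\ne0$ is a signed area of the triangle of the other three wheels. Hence
\[
A^\top k_j'=(\alpha_j/\alpha_j')\,k_j,\qquad j=1,\dots,4,
\]
defines an invertible matrix. It maps $k_j^\perp$, the range of $M_j^\top$, onto the range of $M_j'^\top$, and this defines $A_j$. These matrices are smooth in $\bp'$ and equal $I$ at $\bp$, so the bounds follow from compactness.

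Suppose first that $\eta=0$. Then $\sum_jM_j^\top x_j\mapsto\sum_jM_j'^\top B_jx_j$ is a well-defined linear map $B$ of $\R^3$, and $BM_j^\top=M_j'^\top B_j$. Thus $B^\top k_j'=\mu_jk_j$ for some real $\mu_j$. The relation $\sum_j\alpha_j'\mu_jk_j=0$ gives $\mu_j=\lambda\alpha_j/\alpha_j'$. Hence $B=\lambda A$ and $B_j=\lambda A_j$. Conversely, these $B_j$ are solutions.

The linear system for $(B_j)$ therefore has a one-dimensional kernel for every $\bp'\in\mathcal P$. Its smallest nonzero singular value is continuous in $\bp'$, hence bounded below. This proves the general case.
\end{proof}

Write $g_j(z,\xi)=f_j(z,M_j\xi)$ and $g'_j(z,\xi)=f'_j(z,M'_j\xi)$. The next lemma uses neither \eqref{eq:sym} nor the form of $N$.

\begin{lemma}
\label{lem:compare}
There are fixed open discs $Z_j$ about $z_j^0$, a fixed open ball $X$ about $\xi^0$, and functions $\lambda:X\to\R$ and $b_j:X\to\CC$ such that, for $z\in Z_j$ and $\xi\in X$,
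\begin{gather}
g_j'(z,\xi)=\lambda(\xi)A_jg_j(z,\xi)+b_j(\xi)+O(\eta),
\label{eq:affine}\\
\textstyle\sum_jM_j'^\top b_j(\xi)=N'(\xi)-\lambda(\xi)AN(\xi)+O(\eta).
\label{eq:sum}
\end{gather}
\end{lemma}

\begin{proof}
Choose a $C^1$ local right inverse $\bz^*(\xi)$ of $F$ with $\bz^*(\xi^0)=\bz^0$, and consider one $\xi$ near $\xi^0$. By regularity, the increment
\[
x_j=g_j(z_j,\xi)-g_j(z_j^*,\xi)
\]
is a local coordinate for $z_j$, which we restrict to a small fixed disc about $0$. Define the continuous function
\[
\psi_j(x_j)=g_j'(z_j,\xi)-g_j'(z_j^*,\xi),\qquad\psi_j(0)=0 .
\]
If $\bx$ is a small internal force, the corresponding command lies in $U$ and satisfies $E(\bz,\xi)=0$. Hence $F(\bz)=\xi=F(\bz^*)$, and
\begin{equation}
\big|\textstyle\sum_jM_j'^\top\psi_j(x_j)\big|\le2\eta .
\label{eq:psi}
\end{equation}

Let $\{j,k,l,m\}=\{1,2,3,4\}$. Any force $v$ at wheel $j$ extends linearly to an internal force supported on $\{j,k,l\}$. Any force $w$ at wheel $j$ that is parallel to $p_m-p_j$ is balanced by $-w$ at wheel $m$. Apply \eqref{eq:psi} to these two internal forces and to their sum. On subtracting, the terms of wheels $k,l,m$ cancel. For small $v$ and $w$ this leaves
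\begin{equation}
\psi_j(v+w)=\psi_j(v)+\psi_j(w)+O(\eta).
\label{eq:add}
\end{equation}

Take short fixed vectors $e_1,e_2$ pointing from wheel $j$ toward two other wheels. Let $B_j$ be the linear map that agrees with $\psi_j$ at $e_1$ and $e_2$. Put $\chi(t)=\psi_j(te_1)-tB_je_1$ and $S=\max_{[0,1]}|\chi|$. Since $\chi(1)=0$, \eqref{eq:add} gives
\begin{align*}
\chi(t)&=\tfrac12\chi(2t)+O(\eta), && 0\le t\le\tfrac12,\\
\chi(t)&=-\chi(1-t)+O(\eta), && \tfrac12\le t\le1 .
\end{align*}
Thus $S\le S/2+O(\eta)$, so $S=O(\eta)$. Also $\chi(-t)=-\chi(t)+O(\eta)$, and the same argument applies along $e_2$. One more use of \eqref{eq:add} gives $\psi_j(x)=B_jx+O(\eta)$ for $x=t_1e_1+t_2e_2$ with $|t_1|,|t_2|\le1$.

By \eqref{eq:psi} and Lemma~\ref{lem:proj}, $B_j=\lambda(\xi)A_j+O(\eta)$. This proves \eqref{eq:affine} with $b_j=g_j'(z_j^*,\xi)-\lambda(\xi) A_jg_j(z_j^*,\xi)$. Multiplying this definition by $M_j'^\top$ and summing gives \eqref{eq:sum}, because $E(\bz^*,\xi)=0$ and $|E'(\bz^*,\xi)|\le\eta$.
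\end{proof}

So far nothing restricts $\bp'$, since the matrices of Lemma~\ref{lem:proj} exist for every layout. The positions are recovered by comparing different twists through the symmetry \eqref{eq:sym}.

\subsection{Wheel Positions}

\begin{lemma}
\label{lem:pos}
Put $\lambda_0=\lambda(\xi^0)$. On a smaller fixed ball $X$,
\[
\lambda(\xi)=\lambda_0+O(\eta),\qquad|\lambda_0|\,|\bp'-\bp|=O(\eta).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: smoothing.} Let $\vartheta$ be a fixed smooth probability density on $\CC$ supported close to $1$. Define
\[
\tilde f_j(z,u)=\int f_j(az,u)\,\vartheta(a)\,da,\qquad G_j=\partial_z\tilde f_j,
\]
and define $\tilde f_j'$ and $G_j'$ in the same way. The averaged forces are smooth in $z$ and still satisfy \eqref{eq:sym}. They are therefore smooth in $(z,u)$ for $z,u\ne0$. Both $G_j$ and $G_j'$ satisfy
\begin{equation}
G(az,au)=\frac a{|a|}\,G(z,u)\,a^{-1}.
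\label{eq:Gsym}
\end{equation}
If the support of $\vartheta$ is small, $G_j$ is invertible near $(z_j^0,u_j^0)$.

The coefficients of \eqref{eq:affine} do not depend on $z$, so we may average it. The derivatives of the averaged error fall on $\vartheta$ and remain $O(\eta)$. Thus, on smaller discs,
\begin{equation}
G_j'(z,u_j')=\lambda(\xi)A_jG_j(z,u_j)+O(\eta),
\label{eq:G}
\end{equation}
and this also holds after one more differentiation in $z$.

\emph{Step 2: normalization.} For $a=u_1'(\xi)/u_1'(\xi^0)$, which is uniformly close to $1$, \eqref{eq:Gsym} gives
\[
|a|\,\|G_1'(az_1^0,u_1'(\xi))\|=\|G_1'(z_1^0,u_1'(\xi^0))\| .
\]
By \eqref{eq:G}, $|\lambda(\xi)|=O(|\lambda_0|+\eta)$ and $|\lambda_0|=O(|\lambda(\xi)|+\eta)$. Let $C_0$ be a large fixed constant. If $|\lambda_0|\le C_0\eta$, both claims follow at once.

Otherwise, divide the candidate's forces by $\lambda_0$ and $\eta$ by $|\lambda_0|$. We may then assume that $\lambda_0=1$, that $\eta\le1/C_0$, and that $|\lambda(\xi)|$ lies between fixed positive constants. By \eqref{eq:G}, $G_j'$ has a bounded inverse. Moreover, $\lambda(\xi)$ is within $O(\eta)$ of $\frac12\operatorname{tr}(G_1'(A_1G_1)^{-1})$, taken at $z_1^0$, which is continuous in $\xi$. Hence $\lambda>0$ on $X$.

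\emph{Step 3: the factor $\lambda$ is nearly constant.} By \eqref{eq:Gsym},
\[
\ell_j(x)=\log\big(|z|^2\,|\det G_j(z,e^xz)|\big)
\]
does not depend on $z$. Define $\ell_j'$ likewise. Let $s_j(\xi)$ be a continuous branch of $\log(u_j'/u_j)$ on $X$. Taking determinants in \eqref{eq:G}, with $x=\log(u_j/z)$, gives
\begin{multline}
\ell_j'(x+s_j(\xi))=\ell_j(x)+2\log\lambda(\xi)\\
+\log|\det A_j|+O(\eta).
\label{eq:logdet}
\end{multline}
The differentiated form of \eqref{eq:G} gives
\begin{equation}
d\ell_j'(x+s_j(\xi))=d\ell_j(x)+O(\eta).
\label{eq:dlog}
\end{equation}
Fix $x=\log\sigma_j^0$, which is admissible for all $\xi$ in a small ball $X$. Write the real linear form $d\ell_j(x)$ as $v\mapsto\re(\gamma_jv)$. Integrating \eqref{eq:dlog} as the twist runs along the segment from $\xi^0$ to $\xi$, and using \eqref{eq:logdet} at both ends, we obtain
\begin{equation}
2\log\lambda(\xi)=\re\big[\gamma_j\big(s_j(\xi)-s_j(\xi^0)\big)\big]+O(\eta)
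\label{eq:lambda}
\end{equation}
for every $j$.

On a slice of $X$ with constant $\omega\ne0$, the ICR $c$ ranges over a fixed disc. There $s_j$ is holomorphic in $c$, and
\[
\frac{ds_j}{dc}=\frac{d_j}{(c-p_j)(c-p_j')},\qquad d_j:=p_j'-p_j .
\]
By \eqref{eq:lambda}, the harmonic function $\re(\gamma_1s_1-\gamma_ks_k)$ is within $O(\eta)$ of a constant. Its gradient is therefore $O(\eta)$ on a smaller disc. Clearing denominators, the quadratic polynomial
\[
\gamma_1d_1(c-p_k)(c-p_k')-\gamma_kd_k(c-p_1)(c-p_1')
\]
is $O(\eta)$ on that disc, so its coefficients are $O(\eta)$. Evaluation at $c=p_1$ yields
\[
\gamma_1d_1(p_1-p_k)(p_1-p_k')=O(\eta).
\]
For $k=2$ or $k=3$ we have $|p_1-p_k'|\ge|p_2'-p_3'|/2$, which is bounded below on $\mathcal P$. Hence $\gamma_1d_1=O(\eta)$. Since $u_1'/u_1=1+i\omega d_1/u_1$, we also have $s_1(\xi)-s_1(\xi^0)=O(|d_1|)$. Now \eqref{eq:lambda} gives $\lambda=1+O(\eta)$ on $X$.

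\emph{Step 4: the positions nearly agree.} Suppose $d_j\ne0$. Replacing $\xi$ by $\xi-tk_j'$ leaves $u_j'$ unchanged and adds $itd_j$ to $u_j$. By \eqref{eq:G} and Step 3,
\[
G_j(z,u+itd_j)=G_j(z,u)+O(\eta)
\]
for $(z,u)$ in a fixed neighborhood of $(z_j^0,u_j^0)$ and $t$ in a fixed interval about $0$. Choose a smaller fixed closed ball $W$ about $(z_j^0,u_j^0)$ and a small fixed $t_0>0$. For a unit vector $e$, put
\[
\Omega(e)=\max_{(z,u)\in W,\ |t|\le t_0}\|G_j(z,u+te)-G_j(z,u)\| .
\]
Concatenating $O(1/|d_j|)$ of the preceding steps gives
\[
\Omega(id_j/|d_j|)=O(\eta/|d_j|).
\]
The function $\Omega$ is continuous on the unit circle and does not depend on the candidate. To conclude that $d_j=O(\eta)$, it remains to show that $\Omega$ has no zero.

Suppose $\Omega(e)=0$. By \eqref{eq:Gsym}, near $(z_j^0,u_j^0)$ the $u$-derivative of $G_j$ then vanishes in the direction $e/a$ for every $a$ close to $1$. These directions span the plane, so $\partial_u\partial_z\tilde f_j=0$ there. Differentiating \eqref{eq:sym} in real $a$ gives
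\[
G_j\,z=-(\partial_u\tilde f_j)\,u .
\]
The left side does not depend on $u$, and the right side does not depend on $z$. Both thus equal a constant $\kappa$. By \eqref{eq:Gsym}, $\kappa=(a/|a|)\kappa$ for all $a$ near $1$, so $\kappa=0$. This contradicts the invertibility of $G_j$.
\end{proof}

\subsection{Tire Laws, Radii and Steering Offsets}
\label{sec:laws}

It remains to bound the terms $b_j$. They would move the zeros of the tire laws, and with them the radii and offsets.

\begin{lemma}
\label{lem:hidden}
Let $\beta_j\in\CC$, and let $Q:\R^3\to\R^3$ be a polynomial map of degree at most two. If
\begin{equation}
\sum_jM_j'^\top\Big(\beta_j\frac{u_j'}{|u_j'|}\Big)-Q(\xi)=O(\eta)\quad\text{on }X,
\label{eq:hidden}
\end{equation}
then every $\beta_j=O(\eta)$ and $\|Q\|=O(\eta)$.
\end{lemma}

\begin{proof}
The left side is real analytic outside the four lines $\R k_j'$, whose complement in $\R^3$ is connected. If it vanishes on $X$, it vanishes on this complement. At $\xi=k_j'$ all terms except the $j$th are continuous, and the $j$th has no limit unless $\beta_j=0$. Thus all $\beta_j=0$, and then $Q=0$.

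The supremum over $X$ of the modulus of the left side is therefore a norm on the finite-dimensional space of pairs $(\beta,Q)$. It depends continuously on $\bp'\in\mathcal P$, and compactness gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
We have $f_j(z,u_j')-f_j(z,u_j)=O(|\bp'-\bp|)$. For small $|\bp'-\bp|$ this holds because $f_j$ is locally $C^1$, and otherwise because both terms are bounded. By Lemmas~\ref{lem:proj} and~\ref{lem:pos}, the three quantities
\[
\lambda(\xi)A_jf_j(z,u_j),\qquad\lambda_0f_j(z,u_j),\qquad\lambda_0f_j(z,u_j')
\]
thus agree up to $O(\eta)$. Equation \eqref{eq:affine} becomes
\[
(f_j'-\lambda_0f_j)(z,u_j')=b_j(\xi)+O(\eta).
\]
The function $f_j'-\lambda_0f_j$ satisfies \eqref{eq:sym}. Choosing $z=az_j^0$ with $a=u_j'(\xi)/u_j'(\xi^0)$ shows that
\[
b_j(\xi)=\beta_j\,u_j'/|u_j'|+O(\eta)
\]
for a constant $\beta_j$. Hence \eqref{eq:sum} gives \eqref{eq:hidden} with $Q=N'-\lambda_0N$. By Lemma~\ref{lem:hidden}, $b_j=O(\eta)$ and $\|N'-\lambda_0N\|=O(\eta)$. Together with Lemma~\ref{lem:pos}, this proves \eqref{eq:stable} with $\lambda=\lambda_0$.
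\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
Since $F$ is a submersion, there are regular steady motions arbitrarily close to $(\bz^0,\xi^0)$ at which all $u_j'\neq0$. Apply Theorem~\ref{thm:stable} at one of them, with $\mathcal P=\{\bp,\bp'\}$ and $\eta=0$. A tire law does not vanish on an open set, so $\lambda\ne0$ and $\bp'=\bp$. Then apply it at $(\bz^0,\xi^0)$ with $\mathcal P=\{\bp\}$ to obtain the remaining claims.
\end{proof}

\subsection{Load and Speed Dependent Tires}

Real tire forces also depend on the speed and, through load transfer, on the whole twist. A \emph{general robot} has a layout, continuous wheel forces $g_j(z_j,\xi)$ and a continuous $N$, which enter \eqref{eq:balance} as before. We require that
\[
t\mapsto g_j(tz,t\xi),\qquad t\mapsto N(t\xi)
\]
be real analytic for $t>0$. As $t\to0$, they must converge to $f_j(z,M_j\xi)$ and to a constant $N_0$, where $f_j$ comes from a tire law $\varphi_j$ by \eqref{eq:tire}. The zero $h_j$ of this low-speed law defines the radius and the offset.

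For example, the force may be a polynomial in the speed $|u_j|$ and in a normal load that is itself polynomial in $\xi$. The coefficients may be arbitrary continuous functions of $\sigma_j$, provided that the low-speed limit is a tire law.

\begin{theorem}
\label{thm:speed}
Let $(\bz^0,\xi^0)$ be a steady motion of a general robot with all $u_j^0\ne0$. Suppose that $g_j$, $f_j$ and $N$ are $C^1$ nearby, and that $\partial_zg_j$, $\partial_zf_j$ and $\partial_\xi E$ are invertible there. If a second general robot satisfies $E'(\bz,F(\bz))=0$ near $\bz^0$, then $\bp'=\bp$ and $\varphi_j'=\lambda\varphi_j$ near $\sigma_j^0$ for one real $\lambda\ne0$. In particular, $h_j'=h_j$ whenever $\sigma_j^0=h_j$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:compare} applies with $\eta=0$. Fix $\xi\in X$, and choose $w\in Z_1$ with $f_1(w,u_1)\ne f_1(z_1^0,u_1)$. Put
\begin{align*}
\Delta(t)&=A_1\big[g_1(tw,t\xi)-g_1(tz_1^0,t\xi)\big],\\
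\lambda_t&=\re\frac{g_1'(tw,t\xi)-g_1'(tz_1^0,t\xi)}{\Delta(t)},\\
b_{j,t}&=g_j'(tz_j^0,t\xi)-\lambda_tA_jg_j(tz_j^0,t\xi).
\end{align*}
The function $\Delta$ is analytic and has a nonzero limit at $0$, so its zeros are isolated. At all other $t$ near $1$, \eqref{eq:affine} gives $\lambda_t=\lambda(t\xi)$ and $b_{j,t}=b_j(t\xi)$.

For a given $z\in Z_j$, write \eqref{eq:affine} and \eqref{eq:sum} at $(tz,t\xi)$ with these coefficients, and multiply by $|\Delta(t)|^2$. The resulting identities are analytic in $t$ and hold near $t=1$. They therefore hold for all $t>0$. Letting $t\to0$ gives \eqref{eq:affine} and \eqref{eq:sum}, without error, for $f_j$, $f_j'$, $N_0$ and $N_0'$.

After Lemma~\ref{lem:compare}, the proof of Theorem~\ref{thm:stable} used the balance equations only through these two relations. Its conclusion with $\eta=0$ thus holds for the low-speed laws whenever all $M_j'\xi^0\ne0$. The two applications in the proof of Theorem~\ref{thm:unique} complete the argument.
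\end{proof}

\begin{remark}
\label{rem:viscous}
The assumption on the low-speed limit cannot be dropped. Consider viscous tires, $g_j=-\kappa_j(u_j-h_jz_j)$ with $\kappa_j>0$, whose limit is zero. On a rectangular layout numbered cyclically, $\sum_j(-1)^jM_j^\top M_j=0$. For small $t$, put $\kappa_j'=\kappa_j+(-1)^jt$ and $h_j'=\kappa_jh_j/\kappa_j'$. Then $g_j'=g_j-(-1)^jtu_j$, so $E'=E$ identically. All four radii change, and no command detects it.
\end{remark}

\subsection{Degenerate Motions}

The results above vary all eight inputs independently. An inverse-kinematics controller with the model $(\bp,\bh)$ issues only the \emph{coordinated} commands
\begin{equation}
z_j=M_j\xi/h_j,\qquad j=1,\dots,4,
\label{eq:coord}
\end{equation}
where $\xi$ is the desired twist. If the model is exact and $N=0$, the robot rolls with twist $\xi$. The next theorem shows that observing this ideal behavior does not confirm the model. We call a law \emph{dissipative} if its force opposes the slip, that is, $\re[\overline{(\sigma-h_j)}\,\varphi_j(\sigma)]<0$ for $\sigma\ne h_j$.

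\begin{theorem}
\label{thm:coord}
For every geometry $(\bp,\bh)$ there is an open set $\mathcal G\subset\R^{16}$ of geometries, with $(\bp,\bh)$ in its closure, that has the following property. Each $(\bp',\bh')\in\mathcal G$ admits smooth, bounded, dissipative tire laws such that, with $N'=0$, the command \eqref{eq:coord} satisfies $E'(\bz,\xi)=0$ for every $\xi$ with all $M_j\xi\ne0$.

Given any discs about the $p_j$, one can also arrange that $\partial_\xi E'$ has a negative definite symmetric part at all these motions whose ICR is outside the discs, including translations.
\end{theorem}

\begin{proof}
Choose the origin so that all $p_j\ne0$. For $y_j\ne p_j$ and small $\tau_j\ne0$ in $\CC$, put
\begin{equation}
h_j'=(1-\tau_j)h_j,\qquad p_j'=p_j+\tau_j(y_j-p_j).
\label{eq:fake}
\end{equation}
The map $(y,\tau)\mapsto(\bp',\bh')$ is a diffeomorphism onto an open set. Consider the linear system for $\bx\in\CC^4$
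\begin{equation}
\sum_jx_j\big(1,\ y_j,\ \bar p_j',\ \bar p_j'y_j\big)=(0,0,0,i).
\label{eq:system}
\end{equation}
At $\bp'=\bp$, its determinant and the four numerators in Cramer's rule are polynomials in $y$. None is identically zero, since at $y_j=\bar p_j^{\,2}$ they are nonzero multiples of Vandermonde determinants. For a dense set of $y$, the solution $\bx^0$ at $\bp'=\bp$ thus exists and has no zero entry.

Take such a $y$, and take $\tau_j=\epsilon x_j^0$ with $\epsilon>0$. As $\epsilon\to0$, the geometry \eqref{eq:fake} tends to $(\bp,\bh)$ and $\theta_j:=\arg(x_j/\tau_j)$ tends to $0$. For small $\theta>0$, let $\mathcal G$ consist of the geometries for which \eqref{eq:system} is nonsingular and
\[
x_j\ne0,\qquad|\theta_j|<\theta,\qquad|y_j+1/\bar p_j|<\theta .
\]
This set is open and has $(\bp,\bh)$ in its closure.

With $w=(\sigma-h_j')/(\tau_jh_j)$, define
\begin{gather*}
q_j(w)=|y_j-p_jw|^2+|1-w|^2>0,\\
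\varphi_j'(\sigma)=-\frac{x_j}{\tau_j}\,\frac{|y_j-p_j|}{|h_j|}\,\frac{\sigma-h_j'}{\sqrt{q_j(w)}} .
\end{gather*}
These laws are smooth and bounded. They are dissipative because $\re(x_j/\tau_j)>0$.

Put $v_j=\nu+i\omega y_j$. Under the command \eqref{eq:coord} we have $u_j'-h_j'z_j=\tau_jv_j$, so $w=v_j/u_j$. Since $y_ju_j-p_jv_j=(y_j-p_j)\nu$ and $v_j-u_j=i\omega(y_j-p_j)$,
\[
|u_j|\sqrt{q_j(w)}=|y_j-p_j|\,|\xi| .
\]
Substitution in \eqref{eq:tire} gives
\[
f_j'=-x_j(\nu+i\omega y_j)/|\xi| .
\]
By \eqref{eq:system}, $\sum_jf_j'=0$, and $\sum_j\bar p_j'f_j'=\omega/|\xi|$ is real. The total force and moment therefore vanish.

For the last claim, $\partial_uf_j'$ is a positive multiple of the Jacobian of $w\mapsto-e^{i\theta_j}w/\sqrt{q_j(w)}$, conjugated by a rotation. At $y_j=-1/\bar p_j$ we have $q_j=1+|y_j|^2+(1+|p_j|^2)|w|^2$. If also $\theta_j=0$, this Jacobian is a negative multiple of the Hessian of $\sqrt{q_j}$, and so it is negative definite. Outside the discs, $w=(c-y_j)/(c-p_j)$ is bounded, with $w=1$ for translations. For small $\theta$ the symmetric part thus stays negative definite. The same then holds for $\partial_\xi E'=\sum_jM_j'^\top(\partial_uf_j')M_j'$.
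\end{proof}

The tires in this construction are close to an isotropic saturating law, and the last claim makes their steady motions locally stable. Since $\mathcal G$ is open, no nonconstant analytic function of the sixteen parameters is determined by these data. Sweeping the ICR over the whole plane does not help. The results are collected in Table~\ref{tab:summary}.

\begin{table}[t]
\centering
\caption{Observability of the geometry with unknown tires. The first two rows refer to a regular motion at which all wheels roll.}
\label{tab:summary}
\begin{tabular}{lll}
\toprule
\textbf{Commands} & \textbf{Tires} & \textbf{Geometry}\\
\midrule
Small open set & rate-independent & unique, stable\\
Small open set & as in Theorem~\ref{thm:speed} & unique\\
All & viscous, on a rectangle & radii not unique\\
Coordinated, $N=0$ & rate-independent & open set of fits\\
\bottomrule
\end{tabular}
\end{table}

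\section{CALIBRATION FROM NOISY MEASUREMENTS}

Let $\mathcal R$, $(\bz^0,\xi^0)$ and $\mathcal P$ be as in Theorem~\ref{thm:stable}, and let $U$ be a small closed ball about $\bz^0$. For $L,\mu>0$, let $\mathcal K$ be the class of robots with $\bp'\in\mathcal P$, $|h_j'|\le L$, $\|N'\|\le L$ and $L$-Lipschitz tire laws satisfying
\begin{equation}
|\varphi_j'(\sigma)|\ge\mu\min\{1,|\sigma-h_j'|\}.
\label{eq:grip}
\end{equation}
This class is infinite-dimensional. Condition \eqref{eq:grip} excludes nearly frictionless candidates, which have a small residual on any data.

\begin{corollary}
\label{cor:noise}
Suppose that $\mathcal R\in\mathcal K$ and that all its wheels roll at $\bz^0$. Let $0<\varepsilon\le1$, and let every point of $U$ be within $\varepsilon$ of one of the commands $\bz^1,\dots,\bz^m\in U$. Suppose that the measured twists satisfy $|\hat\xi^k-F(\bz^k)|\le\varepsilon$. Then every $\mathcal R'\in\mathcal K$ satisfies
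\[
|\bp'-\bp|+|\bh'-\bh|\le C\Big(\varepsilon+\max_k|E'(\bz^k,\hat\xi^k)|\Big),
\]
where $C$ does not depend on $\mathcal R'$, $\varepsilon$ or the data. A candidate that minimizes the residual on the right over $\mathcal K$, to within $\varepsilon$, recovers all sixteen parameters with error $O(\varepsilon)$.
\end{corollary}

\begin{proof}
Constants may now depend on $L$ and $\mu$. Let $\rho$ be the residual on the right. The maps $F$ and $E'$ are Lipschitz on the relevant bounded sets, uniformly over $\mathcal K$. Hence $\eta=O(\varepsilon+\rho)$. The parameters are bounded, so we may assume that $\eta$ is small.

As $z_1$ varies in $V$ with $\xi=\xi^0$, the value $\sigma_1'=u_1'/z_1$ covers a disc of fixed radius. By \eqref{eq:grip}, $\sup_V|f_1'|$ is bounded below. By \eqref{eq:stable}, so is $|\lambda|$, and therefore $|\bp'-\bp|=O(\eta)$.

At $(\bz^0,\xi^0)$ the true forces vanish, so \eqref{eq:stable} gives $\varphi_j'(\sigma_j')=O(\eta)$. There $\sigma_j'=h_j+O(|\bp'-\bp|)$, and \eqref{eq:grip} yields $|h_j'-h_j|=O(\eta)$. Finally, the true robot has $\rho=O(\varepsilon)$, which proves the last claim.
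\end{proof}

The measurement errors need not be random. They may include the effect on the twist of forces and moments that the model omits. The corresponding experiment is to drive nearly straight, add small independent increments to the four steering angles and four drive rates, and record each twist once it has settled. For a given layout, the residual is linear in the unknown tire laws and in $N'$.

\section{CONCLUSION AND FUTURE WORK}

In this paper, we separated the wheel geometry of a 4WIS4WID robot from unknown rate-independent tire laws. For four point contacts with no three collinear, the steady twists near a regular rolling motion determine all sixteen kinematic parameters, with Lipschitz stability under a priori bounds. Commands that load the wheels against each other supply this information. Coordinated quasi-static driving can fail to supply it even when the ICR visits the whole plane.

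The results are theoretical, and we report no simulations or experiments. The stability constant is not explicit and depends on the size of the command set, and Theorem~\ref{thm:speed} gives uniqueness only. The model excludes aligning moments, fully saturated tires and ground properties that vary during the test. Future work should treat finite contact patches, determine the smallest families of commands that suffice, and carry the excitation into an online estimator.

\end{document}
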